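# An averaged-drift scheme with uniformly small relative bias for rare excursions of periodic gradient diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When splitting is applied to a diffusion, the particles follow a time-stepping scheme, whose relative bias can grow exponentially as the noise decreases. We study the implicit scheme obtained by averaging the drift along each step, with no acceptance test. Consider a gradient diffusion with a smooth Morse potential on a torus, started from equilibrium in a set $A$. For a sufficiently small step $h$, the scheme's probability of reaching a set $B$ before returning to $A$ is within a factor $e^{Ch}$ of that of the diffusion observed on the same time grid. The constant $C$ depends neither on the sets nor on the noise intensity $\varepsilon\in(0,1]$. In contrast, Gaussian Runge–Kutta and Taylor schemes of any order are wrong by an exponential factor for a dense set of potentials.

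## 1. Introduction

Splitting estimates a very small probability $p$ by writing it as a product of moderate transition probabilities between thresholds. In the branching model of Lagnoux [10], a given relative precision then costs of the order of $\log^2(1/p)$ particles. If the system is a diffusion, however, the particles are usually moved by a scheme with time step $h$. The quantity estimated is then a probability $p_h$ attached to the scheme, and no increase in the budget brings $p_h/p$ closer to $1$.

Lagnoux-Renaudie [11] meets this difficulty when applying her two-step algorithm to the approximate Ornstein–Uhlenbeck process $dX_t=-\mu(X_t)X_t\,dt+\sigma\,dW_t$, where $\mu$ is a step function. In [11, Remark 5.2] she reduces the bias by replacing $\mu(X_n)$ with the mean of $\mu$ between $X_n$ and $X_{n+1}$, and solving for $X_{n+1}$. The rule is tested numerically but not analysed. It suggests the following question: *can averaging along the step make a single time step accurate for all excursions, however rare?*

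For the rule as it stands, the answer is no (Section 5). We show that it becomes yes when the whole drift is averaged. Let $V$ be a smooth function on the torus $\mathbb T^d$ with nondegenerate critical points. We approximate
$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2\varepsilon}\,dW_t \tag{1.1}$$
by
$$X_{n+1}=X_n-hD(X_n,X_{n+1})+\sqrt{2\varepsilon h}\,Z_n, \tag{1.2}$$
where $D(x,y)$ is the mean of $\nabla V$ on the segment $[x,y]$ and the $Z_n$ are independent standard Gaussian vectors.

Let $p_h(A,B)$ be the probability that this chain, started from its equilibrium in $A$, reaches $B$ before returning to $A$. Let $p(A,B)$ be the same quantity for (1.1) observed at the times $nh$. Our main result is that
$$e^{-Ch}\le \frac{p_h(A,B)}{p(A,B)}\le e^{Ch}$$
for all $h\le h_0$, all $\varepsilon\in(0,1]$, and all disjoint Borel sets $A,B$ of positive volume. The constants $C$ and $h_0$ depend only on $V$ and $d$. The potential may have any number of wells. We also prove the result for a version of $D$ that needs no integration.

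Classical error expansions [15] concern a fixed noise intensity. Hong, Jin, Sheng and Sun [9] compare the large deviations of invariant laws before and after discretization, for a linear Langevin equation. Sharp metastable asymptotics are known for reversible random walks whose step shrinks with the temperature [2]. Other methods correct the step by an additional random mechanism. Metropolized integrators [3] and the proximal sampler [4] preserve the Gibbs law exactly, and exact simulation [1] removes the discretization by rejection.

The closest scheme to ours is the conservative Hamiltonian Monte Carlo method of McGregor and Wan [13]. Indeed, (1.2) is one energy-preserving Hamiltonian step with the Jacobian correction omitted. They bound the resulting defect of stationarity over one step. Such a bound does not control the invariant law or the excursions, since the chain may take exponentially many steps to change wells. We know of no earlier bound on the relative bias of general excursion probabilities that is uniform in $\varepsilon$ for a nonlinear drift and a fixed step.

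Section 2 describes the schemes and Section 3 gives three lemmas. Section 4 contains the main theorems and the negative result for schemes that only sample the drift. Section 5 returns to the example of [11], and Section 6 discusses the limits of the analysis. The longer proofs are in Appendices A–D.

## 2. Previous results and general settings

### 2.1. Averaged drifts

Write $u=y-x$. The averaged drift
$$\bar D(x,y)=\int_0^1\nabla V(x+\theta u)\,d\theta$$
is a classical discrete gradient [14], meaning that it satisfies
$$D(x,x)=\nabla V(x),\qquad D(x,y)\cdot u=V(y)-V(x). \tag{2.1}$$
It is also symmetric in $x$ and $y$.

When the integral is not available, we apply the correction of Gonzalez [8] to the two-point Gauss rule:
$$\hat D=D_G+\frac{V(y)-V(x)-D_G\cdot u}{|u|^2}\,u,\qquad D_G=\frac12\sum_\pm\nabla V\Big(\frac{x+y}2\pm\frac u{2\sqrt3}\Big).$$
This rule, extended by continuity to $u=0$, is symmetric and satisfies (2.1). Moreover,
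$$\hat D-\bar D=(I-uu^\top/|u|^2)(D_G-\bar D),$$
and the smooth function $D_G-\bar D$ vanishes to order four at $u=0$. Hence $\hat D-\bar D$ is bounded in $C^2$ and its first derivatives are $O(|u|^3)$.

From now on, $D$ is either $\bar D$ or $\hat D$. In dimension one, both equal $(V(y)-V(x))/(y-x)$.

### 2.2. Settings

Except in Section 5, $V$ is a smooth $\mathbb Z^d$-periodic function with nondegenerate critical points, $0<\varepsilon\le1$, and $0<h\le h_0$. The positive constants $c,C,h_0$, and those implicit in $O(\cdot)$, depend only on $V$ and $d$. They may change from line to line. We write $\operatorname{osc}f=\sup f-\inf f$.

Equation (1.2) is solved exactly in $\mathbb R^d$ and projected on the torus. A step $(x,y)$ retains its increment $u\in\mathbb R^d$, and is identified with its translates by periods.

Let $\pi\propto e^{-V/\varepsilon}$ be the invariant law of (1.1), and $\pi_h$ that of (1.2). With $\tau_A=\min\{n\ge1:X_n\in A\}$, set
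$$p_h(A,B)=\mathrm P_{\pi_h}(\tau_B<\tau_A\mid X_0\in A).$$
We define $p(A,B)$ in the same way for the diffusion observed at the times $nh$, with initial law $\pi$.

In Section 3 and in the appendices we divide lengths by $\sqrt\varepsilon$. The potential becomes $U(x)=V(\sqrt\varepsilon x)/\varepsilon$, and $D$ denotes the same rule built from $U$. A step of length $t\le h_0$ from $x$ solves
$$Y=x-tD(x,Y)+\sqrt{2t}\,Z, \tag{2.2}$$
and we have
$$\operatorname{osc}U\le C/\varepsilon,\qquad |D|\le C/\sqrt\varepsilon,\qquad|\partial D|\le C,\qquad|\partial^2D|\le C\sqrt\varepsilon. \tag{2.3}$$

Let $Q_t$ be the transition operator of (2.2), and let $Q=Q_h$. The diffusion has generator $\mathcal L=\Delta-\nabla U\cdot\nabla$ and semigroup $P_t$. The norm $\|\cdot\|$ and the product $\langle\cdot,\cdot\rangle$ are those of $L^2(\pi)$. Finally, $N=\lceil1/h\rceil$.

## 3. Mathematical tools

The first lemma says that one step is almost reversible, with an error that does not grow as $\varepsilon\to0$. Let $\varphi_t(u)=(4\pi t)^{-d/2}e^{-|u|^2/4t}$.

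**Lemma 3.1.**

1. *The step (2.2) is well defined, with density*
$$q_t(x,y)=\varphi_t(u)\,e^{(U(x)-U(y))/2}\,e^{-t|D(x,y)|^2/4}J_t(x,y), \tag{3.1}$$
*where $J_t=\det(I+t\partial_2D)=1+O(t)$. If $X\sim\pi$, the law of $(Y,X)$ has density $1+O(t)$ with respect to that of $(X,Y)$. In particular, $\pi Q_t\le(1+Ct)\pi$.*

2. *We have $\partial_xY=I-t(\partial_1D+\partial_2D)+O(t^2)$ and $\partial_ZY=\sqrt{2t}\,(I+O(t))$.*

3. *The density of $Q^N$ on the torus is at least $e^{-C/\varepsilon}$. The law $\pi_h$ exists, is unique, and has a continuous positive density.*

4. *Let $\tilde\pi$ be the probability density proportional to $we^{-U}$, where $w=\det(I+\frac h2\nabla^2U)^{1/3}$. Then*
$$a(x,y):=\log\frac{\tilde\pi(y)q_h(y,x)}{\tilde\pi(x)q_h(x,y)}\quad\text{satisfies}\quad|a(x,y)|\le Ch\min(1,\varepsilon^{3/2}|u|^3).$$

Next, for $X\sim\pi$ and a step of length $h$, define the energies
$$\mathcal E(f)=\tfrac12\mathrm E\big(f(Y)-f(X)\big)^2,\qquad\mathcal E_0(f)=\langle f,(I-P_h)f\rangle.$$
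For small $\varepsilon$, the laws $Q(x,\cdot)$ and $P_h(x,\cdot)$ can be almost mutually singular. Their energies nevertheless agree on every function.

**Lemma 3.2.** *For all $f\in L^2(\pi)$, $\;|\mathcal E(f)-\mathcal E_0(f)|\le Ch\,\mathcal E_0(f)$.*

These two lemmas are proved in Appendix A.

The last lemma controls the irreversibility accumulated along an excursion. Let $R$ and $\varepsilon_0$ be constants, fixed in Appendices B and C respectively.

- If $\varepsilon\le\varepsilon_0$, let $K_1,\dots,K_m$ be the closed balls of radius $R$ around the local minima of $U$. We take $\varepsilon_0$ small enough that the balls of radius $2R$ are embedded and disjoint.
- If $\varepsilon>\varepsilon_0$, let $m=1$ and let $K_1$ be the whole torus.

Set $K=\bigcup_iK_i$, $\tau=\tau_K$, and $S_n=\sum_{k<n}|a(X_k,X_{k+1})|$.

**Lemma 3.3.**

1. *There is a smooth function $\Psi$ on the torus such that $|\nabla\Psi|\le C|\nabla U|$ and*
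$$\mathcal L\Psi\le-c(1+|\nabla U|^2)+C\mathbf 1_K. \tag{3.2}$$

2. *There is a constant $\eta>0$ such that, with $r=\eta^2/(\varepsilon h^{3/2})$, for all $x$ and $n$,*
$$\mathrm E_xe^{rS_\tau}\le e^{C/\varepsilon},\qquad\mathrm E_xe^{rS_n}\le e^{C/\varepsilon+Cnh}.$$

The proof is in Appendix B. We take $h_0$ small enough that $r>1$.

## 4. Uniform bounds on the bias

### 4.1. Equilibrium and excursion probabilities

We state the results in the original variables. Both hold under the assumptions of Section 2.2, for either averaged rule.

**Theorem 4.1.** *Uniformly in $x\in\mathbb T^d$, $\varepsilon\in(0,1]$ and $h\le h_0$,*
$$\log\frac{d\pi_h}{d\pi}(x)=\frac h6\Big(\Delta V(x)-\int\Delta V\,d\pi\Big)+O\big(h^{3/2}\log(1/h)\big).$$

The proof is in Appendix C.

**Theorem 4.2.** *For all $\varepsilon\in(0,1]$, all $h\le h_0$, and all disjoint Borel sets $A,B\subset\mathbb T^d$ of positive volume,*
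$$e^{-Ch}\,p(A,B)\le p_h(A,B)\le e^{Ch}\,p(A,B).$$

The proof is in Appendix D. The sets may depend on $\varepsilon$ and $h$. They need not contain the minima of $V$, so an excursion may spend an exponentially long time in other wells.

**Remark 4.1.** The order $h$ is exact for this scheme. Stationarity gives
$$\pi_h(A)p_h(A,B)=\pi_h(B)p_h(B,A), \tag{4.1}$$
and the same identity holds for the diffusion. Take for $A$ and $B$ small neighbourhoods of a minimum and a maximum of $\Delta V$. By Theorem 4.1, one of the two excursion probabilities then has a logarithmic error of at least $ch$.

### 4.2. Schemes that only sample the drift

We now show that raising the order of a classical scheme is no substitute for (2.1). Fix $h$ and an open set $\mathcal V\subset C^\infty(\mathbb T^d)$ of Morse potentials. A *drift-sampling scheme* assigns to each $V\in\mathcal V$ a chain
$$X_{n+1}=F_V(X_n,\sqrt\varepsilon Z_n,\varepsilon),$$
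where the $Z_n$ are independent standard Gaussian vectors in some $\mathbb R^k$. We require the following.

- The map $F_V:\mathbb T^d\times\mathbb R^k\times[0,1]\to\mathbb T^d$ is continuous, and $F_V(\cdot,0,0)$ is not the identity.
- For each $V,x,\xi$ there is a finite set $\Sigma$ such that $F_{\tilde V}(x,\xi,0)=F_V(x,\xi,0)$ whenever $\tilde V\in\mathcal V$ and $\nabla\tilde V=\nabla V$ near $\Sigma$.

For small $h$, this includes the usual explicit and implicit Runge–Kutta and Taylor schemes driven by Gaussian variables.

Say that the scheme *has the right exponents* at $V$ if it admits invariant laws for which $\varepsilon\log(p_h(A,B)/p(A,B))\to0$ as $\varepsilon\to0$, whenever one of $A,B$ is an open ball of radius less than $1/4$ and the other is its complement.

**Proposition 4.1.** *The potentials at which a drift-sampling scheme does not have the right exponents are dense in $\mathcal V$.*

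*Proof.* Suppose that the exponents are right at $V$. By (4.1), the invariant law gives each such ball $E$ the mass $e^{o(1/\varepsilon)}\pi(E)$. Since the torus is compact, these laws satisfy a large deviation principle with rate function $V-\min V$. The contraction principle [5] says that a continuous image of a family with a good rate function has as its rate the minimum over preimages. Applied to one stationary step, it gives
$$V(y)=\min\{V(x)+\tfrac12|\xi|^2:F_V(x,\xi,0)=y\}. \tag{4.2}$$

Choose $y$ with $F_V(y,0,0)\ne y$, and let $(x,\xi)$ be a minimizer. Then $x\neq y$, since $x=y$ would force $\xi=0$. Choose a smooth $\chi$ that is locally constant near $\Sigma$, with $\chi(x)=0$ and $\chi(y)=1$. For small $s>0$, the potential $\tilde V=V+s\chi$ satisfies
$$F_{\tilde V}(x,\xi,0)=y,\qquad\tilde V(y)=\tilde V(x)+\tfrac12|\xi|^2+s.$$
Thus (4.2) fails for $\tilde V$. $\square$

### 4.3. Use in a splitting algorithm

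Let $B_1\supset\dots\supset B_{M+1}$ be thresholds of positive volume, disjoint from $A$. The transition probabilities are $P_1=p(A,B_1)$ and $P_i=p(A,B_i)/p(A,B_{i-1})$. By Theorem 4.2, the scheme reproduces every product $P_i\cdots P_j$ within a factor $e^{2Ch}$, whatever the value of $M$. The biases of successive levels therefore do not accumulate, and the step needed for a given relative accuracy does not shrink as the event becomes rarer.

Each step is the fixed point of a contraction of ratio $O(h)$. With the rule $\hat D$, one iteration uses two values of $\nabla V$ and one new value of $V$.

## 5. Approximate Ornstein–Uhlenbeck process

The example of [11] has a discontinuous drift on the line, so Theorem 4.2 does not apply to it. We prove a weaker statement, on the logarithmic scale.

Let $\mu$ be a nondecreasing step function with finitely many jumps, all in $(0,\infty)$, and with values in $[\mu_1,\mu_2]\subset(0,\infty)$. The coefficient in [11, Table 1] is of this kind. Put $\varepsilon=\sigma^2/2$ and $V(x)=\int_0^x\mu(z)z\,dz$. We compare $\bar D$ with
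$$D^{\rm E}(x,y)=x\mu(x),\qquad D^{\rm LR}(x,y)=x\int_0^1\mu(x+\theta u)\,d\theta.$$
The first is Euler's rule. The second is the rule of [11, Remark 5.2], written for any number of crossings.

Fix $L,x_0>0$ and start from $\sqrt\varepsilon x_0$. Let $p_h$ be the probability that (1.2) enters $[L,\infty)$ before $(-\infty,0]$. For the diffusion, the scale function $\int_0^xe^{V/\varepsilon}$ shows that this probability is $e^{-(V(L)+o(1))/\varepsilon}$.

**Proposition 5.1.** *Fix $h<2/\mu_2$. For the rule $\bar D$, we have $\varepsilon\log p_h\to-V(L)$ as $\varepsilon\to0$. For the rules $D^{\rm E}$ and $D^{\rm LR}$,*
$$\liminf_{\varepsilon\to0}\varepsilon\log p_h\ge-(1-h\mu_1/4)^2\,V(L)>-V(L).$$

*Proof.* In this proof, constants may depend on everything except $\varepsilon$. If $x>0$ is not a jump point, each rule is continuous and nondecreasing in $y$. The step is therefore well defined and almost surely avoids the jump points. Moreover, $Y\in[y,y+s]$ exactly when $\sqrt{2\varepsilon h}Z$ lies in an interval of length at least $s$ with left endpoint $u+hD(x,y)$.

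*Lower bounds.* Let $y_0=L$, and choose $y_{k+1}\in(0,y_k)$ such that
$$u_k:=y_k-y_{k+1}=h\bar D(y_{k+1},y_k).$$
This is possible because $h\bar D(0,y)<y$, while $\bar D(x,y)\ge\mu_1(x+y)/2$ for $x,y\geq0$. The latter bound also gives $y_k\to0$.

Require the chain to visit $[y_n,y_n+s],\dots,[y_0,y_0+s]$ at consecutive steps. Letting $\varepsilon\to0$ and then $s\to0$, we obtain for $\bar D$
$$\liminf\varepsilon\log p_h\ge-Cy_n^2-\sum_{k<n}\frac{(2u_k)^2}{4h}=-Cy_n^2-V(L)+V(y_n),$$
where we used (2.1). For $0<x<y$ we have $0\le D^{\rm E}\le D^{\rm LR}\le\bar D-\mu_1u/2$. For the two other rules, $2u_k$ can therefore be replaced by $(2-h\mu_1/2)u_k$. Letting $n\to\infty$ proves all the lower bounds.

*Upper bound for $\bar D$.* By (2.1),
$$\frac{V(Y)-V(x)}\varepsilon=\frac12Z^2-\frac12\Big(\sqrt{2h/\varepsilon}\,\bar D(x,Y)-Z\Big)^2.$$
Hence, for $0<\theta<1$ and $x>0$,
$$\mathrm E_x\big[e^{\theta(V(Y)-V(x))/\varepsilon};Y>0\big]\le\mathrm E\exp\tfrac\theta2\big(Z^2-(cx/\sqrt\varepsilon-Z)_+^2\big).$$
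The right-hand side is bounded. By dominated convergence, it is at most $1/2$ for $x\ge R'\sqrt\varepsilon$, with $R'$ large.

Kill the chain on $(-\infty,0]$. From $(0,R'\sqrt\varepsilon]$ it is killed in one step with probability at least $c$, so its mean number of visits to this interval is bounded. The numbers $s_n=\mathrm E[e^{\theta V(X_n)/\varepsilon};\text{alive at time }n]$ satisfy $s_0\le C$ and
$$s_{n+1}\le\tfrac12s_n+C\,\mathrm P(\text{alive at time }n,\ X_n\le R'\sqrt\varepsilon).$$
Thus $\sum_ns_n\le C$, and $p_h\le Ce^{-\theta V(L)/\varepsilon}$. Since $\theta<1$ is arbitrary, the result follows. $\square$

## 6. Conclusion

For smooth periodic gradient systems with nondegenerate critical points, averaging the whole drift along the step gives a relative bias $O(h)$ for all equilibrium excursion probabilities at once. The bound does not deteriorate as the event becomes rare, and no acceptance test is needed.

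The comparison is with the diffusion observed on the time grid. Crossings missed between grid times are a separate source of error [7], which we have not treated. We have also not tracked the dependence of $C$ on $V$ and $d$, nor the effect of solving (1.2) inexactly. Nongradient drifts, and a uniform bound for discontinuous drifts, would require further arguments.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* By (2.3), the right-hand side of (2.2) is a contraction in $Y$. Hence $y\mapsto(u+tD)/\sqrt{2t}$ is a diffeomorphism. Changing variables and expanding $|u+tD|^2$ with (2.1) gives (3.1). The function $e^{-U(x)}q_t(x,y)/J_t(x,y)$ is symmetric, which proves the rest of part 1. Part 2 follows by implicit differentiation.

For part 3, multiply (3.1) along $N$ steps. The second factors telescope, so (2.3) bounds the $N$-step density below by $e^{-C/\varepsilon}\varphi_{Nh}(y-x)$. The rescaled torus has diameter $O(\varepsilon^{-1/2})$, which gives the stated bound. Doeblin's theorem and the continuity of the kernel give the assertions on $\pi_h$.

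For part 4, we work in the original variables and first take $D=\bar D$. Fix the midpoint of $[x,y]$, and let $H$ be the Hessian of $V$ there. The function
$$a=\log w(y)-\log w(x)+\log J_h(y,x)-\log J_h(x,y)$$
is odd in $u$, and it is $O(h)$ together with its first three derivatives. We have
$$\partial_2\bar D=\int_0^1\theta\,\nabla^2V(x+\theta u)\,d\theta=\tfrac12H+\tfrac1{12}\partial_uH+O(|u|^2).$$
The linear term of $a$ is therefore $(\frac h6-\frac h6)\operatorname{tr}[(I+\frac h2H)^{-1}\partial_uH]=0$. It follows that $|a|\le Ch\min(1,|u|^3)$. By Section 2.1, replacing $\bar D$ with $\hat D$ changes $\log J_h$ by at most the same order. $\square$

*Proof of Lemma 3.2.* We compare the two operators, then the energies of smooth functions, and finally the energies of arbitrary functions.

*Step 1.* By the Feynman–Kac formula, the density of $P_t$ is
$$\varphi_t(u)e^{(U(x)-U(y))/2}\;\mathrm E\exp\Big(-\frac14\int_0^t|\nabla U(\beta_s)|^2ds+\frac12\int_0^t\Delta U(\beta_s)\,ds\Big),$$
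where $\beta$ is the bridge of $\sqrt2W$ from $x$ to $y$. The function $z\mapsto e^{-z^2/4}$ is Lipschitz, and
$$\Big|\Big(\int_0^t|\nabla U(\beta_s)|^2ds\Big)^{1/2}-\sqrt t\,|D(x,y)|\Big|\le C\sqrt t\,\sup_s|\beta_s-x|.$$
Comparing with (3.1), we see that the two densities differ by at most
$$C(t+\sqrt t\,|u|)\,\varphi_t(u)\,e^{(U(x)-U(y))/2}.$$
After conjugation by $e^{-U/2}$, this is a convolution kernel of mass $O(t)$. Therefore
$$\|Q_t-P_t\|\le Ct. \tag{A.1}$$

For both processes, the derivative of the position at time $t$ with respect to the starting point is $I+O(t)$. For smooth $f$, the functions $\nabla Q_tf-Q_t\nabla f$ and $\nabla P_tf-P_t\nabla f$ thus have norm at most $Ct\|\nabla f\|$. With (A.1), this gives
$$\|Q_t\nabla f-\nabla P_tf\|+\|\nabla(Q_t-P_t)f\|\le Ct\|\nabla f\|. \tag{A.2}$$

*Step 2.* Let $f$ be smooth. Fix $X\sim\pi$ and $Z$, and let $t$ vary in (2.2). The vector $Z^*=\sqrt{2t}\,D(X,Y)-Z$ is the noise that produces the reversed step from $Y$ to $X$, and
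$$\partial_tY=-(I+t\partial_2D)^{-1}Z^*/\sqrt{2t}.$$
By Lemma 3.1, the law of $(Y,X,Z^*)$ has density $1+O(t)$ with respect to that of $(X,Y,Z)$. Hence $\mathrm E[|\nabla f(Y)|^2|Z^*|^2]\le C\|\nabla f\|^2$. Integrating $\partial_tf(Y)$ in $L^2$, we obtain
$$e(t):=\tfrac12\mathrm E(f(Y)-f(X))^2\le Ct\|\nabla f\|^2.$$

By these two bounds and the Cauchy–Schwarz inequality, each of the following equalities holds up to $O(t)\|\nabla f\|^2$:
$$\begin{aligned}e'(t)&=(2t)^{-1/2}\,\mathrm E\big[(f(X)-f(Y))\,\nabla f(Y)\cdot Z^*\big]\\&=(2t)^{-1/2}\,\mathrm E\big[(f(Y)-f(X))\,\nabla f(X)\cdot Z\big]\\&=\langle\nabla f,Q_t\nabla f\rangle\\&=\langle\nabla f,\nabla P_tf\rangle.\end{aligned}$$
The second line reverses the step, the third is Gaussian integration by parts, and the fourth is (A.2). The last expression is the derivative of $\langle f,(I-P_t)f\rangle$. Thus
$$|\mathcal E(f)-\mathcal E_0(f)|\le Ch^2\|\nabla f\|^2. \tag{A.3}$$

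*Step 3.* Write $f=f^\flat+f^\sharp$, where $f^\flat$ is the projection of $f$ on the eigenfunctions of $-\mathcal L$ with eigenvalue at most $1/h$. Then $f^\flat$ is smooth, and the spectral theorem gives
$$\mathcal E_0(f)\le h\|\nabla f^\flat\|^2+\|f^\sharp\|^2\le2\mathcal E_0(f). \tag{A.4}$$

For the associated bilinear forms, reversing the step in the term that contains $f^\sharp(Y)$ gives
$$(\mathcal E-\mathcal E_0)(g,f^\sharp)=\langle f^\sharp,(P_h-Q)g\rangle+O(h)\|f^\sharp\|\,\mathcal E(g)^{1/2}.$$
For $g=f^\sharp$, this is $O(h)\|f^\sharp\|^2$ by (A.1). For $g=f^\flat$, we use (A.2) and the spectral bound $|\langle f^\sharp,\psi\rangle|\le\sqrt h\,\|f^\sharp\|\|\nabla\psi\|$ to obtain $O(h^{3/2})\|f^\sharp\|\|\nabla f^\flat\|$. Adding (A.3) for $f^\flat$ and applying (A.4) completes the proof. $\square$

## Appendix B. Proof of Lemma 3.3

Let $\Phi_s$ be the flow of $-\nabla U$, and set $\Psi=U\circ\Phi_{T_0}$. At a critical point with Hessian eigenvalues $\lambda_j$,
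$$\Delta\Psi=\sum_j\lambda_je^{-2\lambda_jT_0}.$$
Fix $T_0$ so that this is at most $-2$ at every critical point that is not a local minimum.

Since $\Psi$ is obtained from a fixed smooth function by the same rescaling as $U$, we have
$$\operatorname{osc}\Psi\le C/\varepsilon,\qquad|\nabla^2\Psi|\le C,\qquad|\nabla^3\Psi|\le C\sqrt\varepsilon.$$
Write $G=|\nabla U|$. By Gronwall's lemma, $G\circ\Phi_{T_0}$ is comparable to $G$. Hence
$$|\nabla\Psi|\le CG,\qquad\nabla\Psi\cdot\nabla U=G^2\circ\Phi_{T_0}\ge cG^2.$$

Thus $\mathcal L\Psi\le C-cG^2$. This proves (3.2) on $K$, and also wherever $G$ exceeds a large constant. By nondegeneracy, the points where $G$ is below that constant lie within a fixed distance $R$ of a critical point. This defines $R$. Near a critical point that is not a minimum, $\Delta\Psi\le-2+CR\sqrt{\varepsilon}\le-1$ if $\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is small. Part 1 follows.

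For part 2, consider one step from $x$. We have
$$|u|\le C(hG+\sqrt h|Z|),\qquad u=\sqrt{2h}Z-h\nabla U(x)+O(h|u|).$$
Put $\omega=\min(\sqrt h|Z|^2,h|Z|^3)$. Lemma 3.1 and the bound $G\le C/\sqrt\varepsilon$ give
$$r|a|\le C\eta^2(h^{5/2}G^2+\omega).$$
The remainder in the second-order Taylor expansion of $\Psi$ is at most
$$C\min(|u|^2,|u|^3)\le C(h^2G^2+\sqrt h\,\omega).$$
Consequently, for $\eta\le1$ and with constants independent of $\eta$,
$$\eta(\Psi(Y)-\Psi(x))+r|a|\le\eta h\mathcal L\Psi+C\eta h^{3/2}G^2+\eta\sqrt{2h}\,\nabla\Psi\cdot Z+\zeta,$$
where
$$\zeta=\eta h(Z^\top\nabla^2\Psi\,Z-\Delta\Psi)+C\eta h^{3/2}|Z|^2+C\eta(\eta+\sqrt h)\omega.$$

We have $\mathrm E\zeta\le C\eta h(\eta+\sqrt h)$. Also, $|\zeta|$ is bounded both by $C\eta h(1+|Z|^3)$ and by $C\sqrt h(1+|Z|^2)$. Therefore
$$\mathrm Ee^{2\zeta}\le1+2\mathrm E\zeta+2\mathrm E[\zeta^2e^{2|\zeta|}]\le1+C\eta h(\eta+\sqrt h).$$
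The Cauchy–Schwarz inequality now gives
$$\log\mathrm E_xe^{\eta(\Psi(Y)-\Psi(x))+r|a|}\le\eta h\big[\mathcal L\Psi+C(\eta+\sqrt h)(1+G^2)\big].$$

For small $\eta$ and $h_0$, the right-hand side is at most $Ch\mathbf 1_K(x)$ by (3.2). Hence
$$\exp\Big(\eta\Psi(X_n)+rS_n-Ch\sum_{k<n}\mathbf 1_K(X_k)\Big)$$
is a positive supermartingale. The time $\tau$ is finite by Lemma 3.1, and the sum is at most $1$ for $n=\tau$. Both bounds follow from $\operatorname{osc}\Psi\le C/\varepsilon$. $\square$

## Appendix C. Proof of Theorem 4.1

Let $\delta=h^{3/2}\log(1/h)$ and $\rho=d\pi_h/d\tilde\pi$. Since $\log w=h\Delta U/6+O(h^2)$, it suffices to prove that $\rho=1+O(\delta)$. We use $\Lambda_n=\sum_{k<n}a(X_k,X_{k+1})$, the logarithm of the likelihood ratio between the reversed and the direct path, as in [12].

*Step 1: fluxes between wells.* Let $b_{ij}=\mathrm P_{\tilde\pi}(X_0\in K_i,X_\tau\in K_j)$. For a nonempty proper subset $I\subset\{1,\dots,m\}$, write $K_I=\bigcup_{i\in I}K_i$ and $b(I,I^c)=\sum_{i\in I,j\notin I}b_{ij}$.

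By Lemma 3.1, the event $\{X_0\in K_I,X_N\in K_{I^c}\}$ has probability at least $e^{-C/\varepsilon}$. On this event there is a time $k<N$ such that $X_k\in K_I$ and the next visit to $K$ is in $K_{I^c}$. The law of $X_k$ is at most $C\tilde\pi$ for $k\le N$. A union bound gives
$$b(I,I^c)\ge\gamma:=he^{-C/\varepsilon}. \tag{C.1}$$

Reversing the excursions, and then applying Hölder's inequality and Lemma 3.3, we find
$$b_{ji}=\mathrm E_{\tilde\pi}[e^{\Lambda_\tau};X_0\in K_i,X_\tau\in K_j]\le b_{ij}^{1-1/r}e^{C/(\varepsilon r)}.$$
Since $(\delta\gamma)^{-1/r}\le e^{C\delta}$, this implies
$$b_{ji}\le e^{C\delta}(b_{ij}+\delta\gamma). \tag{C.2}$$
In particular, $b(I^c,I)\le e^{C\delta}b(I,I^c)$.

*Step 2: mixing within a well.* We claim that, for some $n_*\le C/h$ and all continuous $f$,
$$\operatorname{osc}_{K_i}Q^{n_*}f\le\frac1{2m}\operatorname{osc}f,\qquad i=1,\dots,m. \tag{C.3}$$
By approximation, we may assume that $f$ is smooth.

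The score $\nabla_x\log q_h(x,Y)$ is centred and bounded by $C(1+|Z|)/\sqrt h$. This and Lemma 3.1 give, for $g\in C^1$,
$$h|\nabla Qg|^2\le C\big(Q(g^2)-(Qg)^2\big),\qquad|\nabla Qg|^2\le e^{Ch}Q|\nabla g|^2.$$
The usual Bakry–Émery interpolation, here a telescoping sum, yields
$$Nh|\nabla Q^Nf|^2\le C\sum_{k<N}Q^k\big(h|\nabla Q^{N-k}f|^2\big)\le C\big(Q^N(f^2)-(Q^Nf)^2\big).$$
Thus $|\nabla Q^Nf|\le C\operatorname{osc}f$.

Suppose that $\varepsilon\le\varepsilon_0$. Work in $\mathbb R^d$ with the centre of $K_i$ as origin, start from $x\in K_i$, and let $n=\lceil T/h\rceil$. Since $|D(x,y)|\le C(|x|+|y|)$, summing (2.2) and applying Gronwall's lemma gives $\mathrm E|X_k|\le C_T$ for $k\le n$.

The matrix $(\partial_1D+\partial_2D)(0,0)=\nabla^2U(0)$ is positive definite. Lemma 3.1 and (2.3) therefore give, in operator norm,
$$|\partial_xX_n|\le\min\Big\{C_T,\ \exp\Big(-cT+C\sqrt\varepsilon\,h\sum_{k\le n}|X_k|\Big)\Big\}.$$
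By Markov's inequality, $\mathrm E|\partial_xX_n|\le e^{1-cT}+C_T\sqrt\varepsilon$. It follows that
$$\operatorname{osc}_{K_i}Q^{n+N}f\le C(e^{-cT}+C_T\sqrt{\varepsilon_0})\operatorname{osc}f.$$
We choose $T$ large and then $\varepsilon_0$ small to obtain (C.3). For $\varepsilon>\varepsilon_0$, (C.3) follows by iterating the minorization in part 3 of Lemma 3.1.

*Step 3: the oscillation of $\rho$.* Invariance of $\pi_h$ reads $\rho(x)=\mathrm E_x[e^{a(x,Y)}\rho(Y)]$. Hence $e^{\Lambda_n}\rho(X_n)$ is a martingale. For $\sigma=\tau$ or $\sigma=n_*$, Lemma 3.3 and Jensen's inequality give $\mathrm E_xe^{S_\sigma}\le e^{C\delta}$. Optional stopping is thus justified by domination, and
$$|\rho(x)-\mathrm E_x\rho(X_\sigma)|\le C\delta\max\rho.$$
The two choices of $\sigma$ give respectively
$$\operatorname{osc}\rho\le\operatorname{osc}_K\rho+C\delta\max\rho,\qquad\operatorname{osc}_{K_i}\rho\le\frac{\operatorname{osc}\rho}{2m}+C\delta\max\rho. \tag{C.4}$$

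Let $\kappa_{ij}=\mathrm P_{\pi_h}(X_0\in K_i,X_\tau\in K_j)$. The restriction of $\pi_h$ to $K$ is invariant for the chain of successive visits to $K$. Hence $\kappa(I,I^c)=\kappa(I^c,I)$, and
$$b(I,I^c)\min_{K_I}\rho\le b(I^c,I)\max_{K_{I^c}}\rho.$$
By Step 1, $\min_{K_I}\rho\le e^{C\delta}\max_{K_{I^c}}\rho$ for every $I$. The union of the $m$ intervals $\rho(K_i)$ therefore has no gap longer than $C\delta\max\rho$, so that
$$\operatorname{osc}_K\rho\le\sum_i\operatorname{osc}_{K_i}\rho+C\delta\max\rho.$$
With (C.4), this gives $\operatorname{osc}\rho\le C\delta\max\rho$. Since $\int\rho\,d\tilde\pi=1$, we conclude that $\rho=1+O(\delta)$. $\square$

## Appendix D. Proof of Theorem 4.2

For bounded measurable $f$ and $g$, define
$$\mathcal F(f,g)=\int f\,(I-Q)g\,d\pi_h,\qquad\mathcal F(f)=\mathcal F(f,f),$$
and let $\mathcal A(f,g)=\frac12(\mathcal F(f,g)-\mathcal F(g,f))$. By stationarity, Theorem 4.1 and Lemma 3.2,
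$$\mathcal F(f)=\tfrac12\mathrm E_{\pi_h}(f(Y)-f(X))^2=e^{O(h)}\mathcal E_0(f). \tag{D.1}$$

The chain need not be reversible, so (D.1) alone is not enough. We will prove the sector condition
$$|\mathcal A(f,g)|\le C\sqrt h\;\mathcal F(f)^{1/2}\mathcal F(g)^{1/2}. \tag{D.2}$$
Using a sector condition to compare capacities is a known device; see [6]. The point here is that the constant is small and independent of $\varepsilon$.

*Step 1: two preliminary bounds.* By stationarity,
$$2\mathcal A(f,g)=\mathrm E_{\pi_h}[f(X)(g(X)-g(Y))]-\mathrm E_{\pi_h}[f(Y)(g(Y)-g(X))].$$
By Lemma 3.1 and Theorem 4.1, reversing a stationary step changes its density by a factor $1+O(h)$. Hence
$$|\mathcal A(f,g)|\le Ch\,\|f\|\,\mathcal F(g)^{1/2}. \tag{D.3}$$

Next, multiply (3.2) by $g^2$, with $g$ smooth, and integrate by parts against $\pi$. This gives
$$c\|g\|^2+c\|g\nabla U\|^2\le C\|g\mathbf 1_K\|^2+C\|\nabla g\|\,\|g\nabla U\|,$$
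and so $\|g\|^2\le C\|g\mathbf 1_K\|^2+C\|\nabla g\|^2$. If $\psi$ vanishes on $K$, then $\psi^\flat=-\psi^\sharp$ there. Taking $g=\psi^\flat$ and using (A.4) and (D.1), we obtain
$$h\|\psi\|^2\le C\mathcal F(\psi)\qquad\text{whenever }\psi=0\text{ on }K. \tag{D.4}$$

*Step 2: reduction to one value per well.* Let $K_i'$ be the ball of radius $2R$ concentric with $K_i$. Let $\theta_i$ be a smooth cutoff supported in $K_i'$, equal to $1$ on $K_i$, with $|\nabla\theta_i|\le C$. If $\varepsilon>\varepsilon_0$, take $K_1'=K_1$ and $\theta_1=1$. In both cases $K_i'$ has bounded diameter, and $U$ has bounded oscillation on it.

Given $f$, let $f_i$ be the mean of $f^\flat$ on $K_i'$, and set
$$\tilde f=f^\flat-\sum_i\theta_i(f^\flat-f_i).$$
The Poincaré inequality on the sets $K_i'$ gives $\|\nabla\tilde f\|+\|\tilde f-f^\flat\|\le C\|\nabla f^\flat\|$. By (A.4) and (D.1),
$$\mathcal F(\tilde f)+h\|f-\tilde f\|^2\le C\mathcal F(f).$$

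Let $f_*$ equal $f_i$ on $K_i$, and set $f_*(x)=\mathrm E_xf_*(X_\tau)$ outside $K$. Then $\psi=\tilde f-f_*$ vanishes on $K$, while $(I-Q)f_*$ vanishes outside $K$. Hence $\mathcal F(\psi,f_*)=0$. The Cauchy–Schwarz inequality for the symmetric part of $\mathcal F$, together with (D.3) and (D.4), gives
$$\mathcal F(\psi)=\mathcal F(\psi,\tilde f)\le C\mathcal F(\psi)^{1/2}\mathcal F(\tilde f)^{1/2}.$$
Using (D.4) once more, we conclude that
$$\mathcal F(f_*)+h\|f-f_*\|^2\le C\mathcal F(f). \tag{D.5}$$

Now write
$$\mathcal A(f,g)=\mathcal A(f-f_*,g)-\mathcal A(g-g_*,f_*)+\mathcal A(f_*,g_*).$$
By (D.3) and (D.5), the first two terms satisfy the bound in (D.2).

*Step 3: the remaining term.* Since $Qg_*(x)=\mathrm E_xg_*(X_\tau)$ for every $x$, we have $\mathcal F(f_*,g_*)=\sum_{i,j}\kappa_{ij}f_i(g_i-g_j)$. Also $\sum_j\kappa_{ij}=\sum_j\kappa_{ji}$. Therefore
$$\mathcal F(f_*)=\frac12\sum_{i,j}\kappa_{ij}(f_i-f_j)^2,\qquad\mathcal A(f_*,g_*)=\frac12\sum_{i,j}(\kappa_{ij}-\kappa_{ji})_+(f_jg_i-f_ig_j).$$

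Appendix C shows that $\kappa_{ij}=(1+O(\delta))b_{ij}$. By (C.2),
$$|\kappa_{ij}-\kappa_{ji}|\le C\delta(\kappa_{ij}+\kappa_{ji}+\gamma).$$
Applying (C.1) to the cut at the largest gap between the ordered values $f_i$ gives $\gamma\max_{i,j}(f_i-f_j)^2\le C\mathcal F(f_*)$. Hence
$$\sum_{i,j}|\kappa_{ij}-\kappa_{ji}|(f_i-f_j)^2\le C\delta\,\mathcal F(f_*). \tag{D.6}$$

The flow $(\kappa_{ij}-\kappa_{ji})_+$ has zero divergence, so it is a sum of simple cycles $\Gamma$ with weights $w_\Gamma\ge0$. The sum of $f_jg_i-f_ig_j$ around a cycle is unchanged when constants are added to $f$ and $g$. Its absolute value is thus at most $2m\operatorname{osc}_\Gamma f\,\operatorname{osc}_\Gamma g$, the oscillations being those of the values $f_i$ and $g_i$ on $\Gamma$.

By (D.6), $\sum_\Gamma w_\Gamma(\operatorname{osc}_\Gamma f)^2\le C\delta\mathcal F(f_*)$, and likewise for $g$. The Cauchy–Schwarz inequality gives
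$$|\mathcal A(f_*,g_*)|\le C\delta\,\mathcal F(f_*)^{1/2}\mathcal F(g_*)^{1/2}.$$
With (D.5), this proves (D.2).

*Step 4: excursion probabilities.* Let $v_h(x)$ be the probability that the scheme started at $x$ visits $A$ before $B$, counting time $0$. Let $v$ be the same function for the observed diffusion. Both equal $1$ on $A$ and $0$ on $B$, and each is harmonic for its own chain elsewhere. Hence
$$\mathcal F(v_h)=\pi_h(A)p_h(A,B),\qquad\mathcal E_0(v)=\pi(A)p(A,B).$$
The function $\psi=v-v_h$ vanishes on $A\cup B$, so $\mathcal E_0(\psi,v)=0$ and $\mathcal F(\psi,v_h)=0$.

The first of these identities gives $\mathcal E_0(v_h)\ge\mathcal E_0(v)$. The second, with (D.2), gives
$$\mathcal F(v)=\mathcal F(v_h)-2\mathcal A(\psi,v_h)+\mathcal F(\psi)\ge(1-Ch)\mathcal F(v_h).$$
Applying (D.1) to $v_h$ and to $v$, we obtain
$$e^{-Ch}\mathcal E_0(v)\le\mathcal F(v_h)\le e^{Ch}\mathcal E_0(v).$$
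Since $\pi_h(A)=e^{O(h)}\pi(A)$ by Theorem 4.1, the theorem follows. $\square$
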